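# The norms in which a common solution of variational inequality and fixed point problems can be approximated

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a Banach space continuously embedded in a separable real Hilbert space $H$. We consider common solutions of a variational inequality for a continuous pseudomonotone operator on $H$ and a fixed point problem for a fixed-point closed demimetric mapping on $H$. We prove that some deterministic method converges in the norm of $X$, on every such problem having a solution in $X$, if and only if $X$ is separable and contains the $H$-limits of its bounded sequences. The condition is already necessary for firmly nonexpansive mappings, even with unlimited memory and computing power. For $H=L^2(0,1)$, the condition holds for $W^{1,p}$ with $1<p<\infty$ and for the Wiener algebra, but no deterministic method converges uniformly on all problems that have a continuous solution. Our general method stores a growing family of half-spaces. When $X$ is a weighted $\ell^2$ space, such as $H$ itself or $W^{1,2}(0,1)$, we also give an explicit inertial subgradient extragradient algorithm. It replaces the viscosity step by a damping of the coordinates that exceed their previous records.

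**Mathematics Subject Classification (2020):** 47J25, 47H09, 65K15, 46B03, 03E15.

**Keywords:** Variational inequality, demimetric mapping, strong convergence, uniform convergence, subgradient extragradient method, semi-embedding.

## 1. Introduction

Let $K$ be a nonempty, closed and convex subset of a real Hilbert space $H$, and let $F,S:H\to H$. The Variational Inequality Problem (VIP) asks for $x^*\in K$ with

$$\langle Fx^*,x-x^*\rangle\ge 0,\quad \forall\,x\in K. \tag{1.1}$$

Write $VIP(K,F)$ for its solution set and $Fix(S)$ for the set of fixed points of $S$. Our subject is the approximation of a point of

$$\Gamma=VIP(K,F)\cap Fix(S). \tag{1.2}$$

The standard tools for (1.1) are the extragradient method of Korpelevich [15] and the subgradient extragradient method of Censor, Gibali and Reich [10]. Methods of this kind decrease the distance to every solution. In infinite dimensions, that property does not force convergence in norm, even for alternating projections (Hundal [13]). Kraikaew and Saejung [16] obtained norm convergence for (1.2) by adding a Halpern step.

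More recently, Oyewole, Mebawondu and Mewomo [19] considered a pseudomonotone, Lipschitz and sequentially weakly continuous $F$ together with a demimetric $S$. They follow an inertial subgradient extragradient step, with result $z_k$, by a viscosity step in the sense of Moudafi [17]:

$$x_{k+1}=\alpha_kf(x_k)+\beta_kx_k+\gamma_k\big((1-\eta_k)z_k+\eta_kSz_k\big), \tag{1.3}$$

where $f$ is a contraction. Their convergence theorem tacitly uses the demiclosedness of $I-S$ at zero (see Example 5.4).

A second family of methods projects the starting point onto outer approximations of the solution set. It includes the weak-to-strong principle of Bauschke and Combettes [4] and the shrinking projection method of Takahashi, Takeuchi and Kubota [22]. Bauschke, Chen and Wang [3] showed that the latter approach needs no demiclosedness. Reich and Sabach [20] developed Bregman versions in reflexive spaces.

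All of this work aims to improve the topology in which the iterates converge. In applications, however, $H$ is dictated by the operators: it is the space in which they are monotone or nonexpansive, typically $L^2$. The error of interest may be a uniform error, or the error in a derivative. This leads to the following question.

> *Let $X\subset H$ be a Banach space with a stronger norm, and suppose that (1.2) has a solution in $X$. For which $X$ can a method be guaranteed to converge to a solution in the norm of $X$?*

We assume no compatibility between $X$ and the data. In particular, $F$, $S$ and the projection onto $K$ need not map $X$ into itself.

There is related work in other settings. Browder and Ton [9] regularized monotone equations by means of a compactly embedded Hilbert space. Vinokurov, Petunin and Plichko [23] characterized the injective linear equations that can be regularized in a given norm, a setting in which the solution is unique. Neumann [18] classified fixed point problems for nonexpansive mappings by their computational content. We know of no earlier answer to the question above.

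In this paper we answer it for separable $H$, continuous pseudomonotone $F$, and fixed-point closed demimetric $S$. Our contributions are as follows.

(i) A deterministic method with this guarantee exists **if and only if $X$ is separable and every $H$-limit of an $X$-bounded sequence belongs to $X$** (Theorem 3.10). Reflexivity is not required.

(ii) The necessity holds for firmly nonexpansive mappings and for smooth convex minimization. It covers every deterministic rule for choosing evaluation points and outputs. For example, no such method converges uniformly on all problems in $L^2(0,1)$ that have a continuous solution (Example 5.2).

(iii) When the condition holds, neither weak continuity of $F$ nor demiclosedness of $I-S$ is needed. If $F$ is Lipschitz, the usual $O(n^{-1/2})$ bound on the best residual in $H$ is retained.

(iv) For weighted $\ell^2$ spaces, we give an explicit algorithm with constant inertia and one additional stored vector (Theorem 3.14). For $X=H$, it converges linearly under a local error bound and a local Lipschitz condition.

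Section 2 fixes the terminology. Section 3 contains the algorithms and the main theorems. Two applications appear in Section 4, examples in Section 5, and concluding remarks in Section 6.

## 2. Preliminaries

From now on $H\neq\{0\}$ is a separable real Hilbert space, and $\|\cdot\|$ without a subscript is its norm. We write $\mathbb N=\{1,2,\dots\}$. The projection onto a nonempty closed convex set $C$ is characterized by $P_Cx\in C$ and

$$\langle x-P_Cx,\,y-P_Cx\rangle\le0,\quad\forall\,y\in C. \tag{2.1}$$

Consequently, $\|P_Cx-y\|^2\le\|x-y\|^2-\|x-P_Cx\|^2$ for $y\in C$.

An operator $F$ is *pseudomonotone on $K$* if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$ for all $x,y\in K$. A mapping $S:H\to H$ is called:

(i) *$\eta$-demimetric* [21], where $\eta<1$, if $Fix(S)\ne\emptyset$ and
$$\langle x-q,x-Sx\rangle\ge\tfrac{1-\eta}{2}\|x-Sx\|^2,\quad\forall\,x\in H,\ q\in Fix(S);$$

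(ii) *fixed-point closed* [3] if $x_k\to x$ and $x_k-Sx_k\to0$ imply $Sx=x$.

Every continuous mapping is fixed-point closed. Demiclosedness of $I-S$ at zero is the stronger property obtained by allowing $x_k$ to converge only weakly in (ii).

For a continuous convex $g:H\to\mathbb R$, let $\operatorname{prox}_g x$ be the minimizer of $g+\frac12\|\cdot-x\|^2$. The mapping $\operatorname{prox}_g$ is firmly nonexpansive, and its fixed points are the minimizers of $g$. If these exist, it is $(-1)$-demimetric. The minimum value of $g+\frac12\|\cdot-x\|^2$, as a function of $x$, is the Moreau envelope of $g$. It is convex, has the same minimizers as $g$, and has the $1$-Lipschitz gradient $I-\operatorname{prox}_g$ (see [5]).

**Definition 2.1.** A Banach space $X$ is *embedded in $H$* if it is a linear subspace of $H$ and the inclusion is continuous. It is *relatively complete* if the closure in $H$ of its unit ball is contained in $X$. We put $\|x\|_X=+\infty$ for $x\in H\setminus X$.

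Up to renorming, this says that the inclusion is a semi-embedding (see [7]). We recall the standard argument.

**Lemma 2.2.** *A relatively complete space $X$ has an equivalent norm whose closed unit ball is closed in $H$.*

*Proof.* Let $N$ be the gauge of the $H$-closure of the unit ball of $X$. It is lower semicontinuous on $H$ and finite exactly on $X$. Moreover, $c\|x\|\le N(x)\le\|x\|_X$ for some $c>0$. An $N$-Cauchy sequence converges in $H$, and hence in $N$ by lower semicontinuity. So $(X,N)$ is a Banach space, and the open mapping theorem applies. $\square$

**Definition 2.3.** A *deterministic method* is given $K$ and $\eta$. At stage $k$ it chooses a point $\xi_k\in H$, receives the answer $(F\xi_k,S\xi_k)$, and produces an output $x_k\in H$. Each choice is an arbitrary function of $K$, $\eta$ and the answers received so far, defined for all finite lists of answers. The method *converges in $X$ to $\bar x$* if $\bar x\in X$ and $\|x_k-\bar x\|_X\to0$.

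No continuity, measurability or computability is required of these functions. An algorithm with several evaluations per iteration fits the definition after its outputs are repeated.

A *tree* is a nonempty set of finite sequences of positive integers that is closed under taking initial segments. Trees form a compact metrizable space $\mathrm{Tr}$ under pointwise convergence of their indicator functions. A *branch* of a tree is an element of $\mathbb N^{\mathbb N}$ all of whose initial segments lie in the tree.

**Lemma 2.4.** [14, Theorems 27.1 and 15.1].

(a) *The set of trees having a branch is not a Borel subset of $\mathrm{Tr}$.*

(b) *The image of a Polish space under a continuous injection into a Polish space is Borel. In particular, a separable Banach space embedded in $H$ is a Borel subset of $H$.*

## 3. Main result

We work under the following conditions.

**Assumption 3.1.**

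(C1) *$K\subset H$ is nonempty, closed and convex.*

(C2) *$F:H\to H$ is continuous, and it is pseudomonotone on $K$.*

(C3) *$S:H\to H$ is $\eta$-demimetric and fixed-point closed.*

(C4) *$X$ is a Banach space embedded in $H$, and $\Gamma\cap X\ne\emptyset$.*

Fix $\lambda_1>0$, $\mu\in(0,1)$ and $\rho\in(0,1-\eta)$. Both of our algorithms use the procedure below. It consists of the step of [10], a backtracking test as in [12] performed once per iteration, and a relaxed step for $S$.

**Procedure 3.2.** *The input is $(u_k,\lambda_k)$.*

Step 1: *Compute $y_k=P_K(u_k-\lambda_kFu_k)$. Call $k$ accepted if*
$$\lambda_k\|Fu_k-Fy_k\|\le\mu\|u_k-y_k\|,$$
*and rejected otherwise.*

Step 2: *If $k$ is accepted, put $\lambda_{k+1}=\lambda_k$ and $z_k=P_{T_k}(u_k-\lambda_kFy_k)$, where*
$$T_k=\{x\in H:\langle u_k-\lambda_kFu_k-y_k,\,x-y_k\rangle\le0\}.$$
*If $k$ is rejected, put $\lambda_{k+1}=\lambda_k/2$ and $z_k=u_k$.*

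Step 3: *Put $s_k=z_k+\rho(Sz_k-z_k)$ and*
$$\Delta_k=\rho(1-\eta-\rho)\|z_k-Sz_k\|^2+
\begin{cases}(1-\mu)\big(\|u_k-y_k\|^2+\|y_k-z_k\|^2\big),&k\text{ accepted},\\0,&k\text{ rejected}.\end{cases}$$

For the first algorithm, suppose that the closed unit ball of $X$ is closed in $H$. Choose $\varepsilon>0$ and a sequence $\{p_j\}\subset X$, and define

$$\Phi(x)=\|x\|^2+\varepsilon\sum_{j=1}^\infty\frac{2^{-j}}{1+\|p_j\|_X}\,\|x-p_j\|_X. \tag{3.1}$$

Every term is nonnegative, convex and lower semicontinuous on $H$. The function $\Phi$ is finite exactly on $X$, where $\Phi(x)\le\|x\|^2+\varepsilon(1+\|x\|_X)$. Such sums are a device from Kadec-type renorming (compare [11]). We insert $\Phi$ into the shrinking scheme of [22, 3].

**Algorithm 3.3.**

**Initialization:** *Put $C_1=H$.*

**Iterative steps:** *For $k\ge1$:*

Step 1: *Let $x_k$ be the minimizer of $\Phi$ on $C_k$.*

Step 2: *Apply Procedure 3.2 with $u_k=x_k$.*

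Step 3: *Put $C_{k+1}=\{x\in C_k:\|s_k-x\|^2\le\|x_k-x\|^2-\Delta_k\}$.*

The inequality in Step 3 is affine in $x$, so each $C_k$ is closed and convex. We measure residuals by
$$r(x)=\|x-P_K(x-Fx)\|+\|x-Sx\|.$$

**Lemma 3.4.** *Assume (C1)–(C3).*

(a) *For every $q\in\Gamma$, we have $\|s_k-q\|^2\le\|u_k-q\|^2-\Delta_k$.*

(b) *If $k$ is accepted and $\|Fu_k-Fz_k\|\le L\|u_k-z_k\|$, then*
$$r(z_k)+\|u_k-z_k\|\le c\,(1+\lambda_k^{-1})\sqrt{\Delta_k},$$
*where $c$ depends only on $L,\mu,\rho,\eta$.*

*Proof.* We omit the index $k$.

(a) The demimetric inequality gives
$$\|s-q\|^2\le\|z-q\|^2-\rho(1-\eta-\rho)\|z-Sz\|^2.$$
This settles the rejected case. In the accepted case, $q\in K\subset T$ by (2.1), and $\langle Fy,y-q\rangle\ge0$ by pseudomonotonicity. Hence

$$\begin{aligned}
\|z-q\|^2&\le\|u-q\|^2-\|u-z\|^2+2\lambda\langle Fy,q-z\rangle\\
&\le\|u-q\|^2-\|u-z\|^2+2\lambda\langle Fy,y-z\rangle\\
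&=\|u-q\|^2-\|u-y\|^2-\|y-z\|^2+2\langle u-\lambda Fy-y,z-y\rangle .
\end{aligned}$$

Since $z\in T$, the last term is at most
$$2\lambda\langle Fu-Fy,z-y\rangle\le\mu\big(\|u-y\|^2+\|y-z\|^2\big).$$

(b) By (2.1), $y=P_K\big(y-Fu+\lambda^{-1}(u-y)\big)$. Therefore
$$\|z-P_K(z-Fz)\|\le2\|y-z\|+L\|u-z\|+\lambda^{-1}\|u-y\|,$$
and the claim follows from the definition of $\Delta_k$. $\square$

**Lemma 3.5.** *Assume (C1)–(C3). If $\{u_k\}$ is relatively compact in $H$ and $\Delta_k\to0$, then some norm cluster point of $\{u_k\}$ belongs to $\Gamma$.*

*Proof.* **Case I:** Only finitely many indices are rejected. Then $\lambda_k$ is eventually equal to some $\lambda>0$. Take a subsequence along which $u_k\to\bar x$. Along it, $y_k\to\bar x$, $z_k\to\bar x$ and $z_k-Sz_k\to0$. Thus $\bar x=P_K(\bar x-\lambda F\bar x)$ and $\bar x=S\bar x$, so $\bar x\in\Gamma$.

**Case II:** Infinitely many indices are rejected. Then $\lambda_k\to0$. Take a subsequence of rejected indices along which $u_k\to\bar x$. Along it, $y_k\to P_K\bar x$ and

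$$\lambda_k^{-1}\|u_k-y_k\|<\mu^{-1}\|Fu_k-Fy_k\|. \tag{3.2}$$

The right side is bounded, so $u_k-y_k\to0$ and $\bar x\in K$. By continuity, the right side of (3.2) then tends to zero. For $x\in K$, (2.1) gives
$$\langle Fu_k,x-y_k\rangle\ge\lambda_k^{-1}\langle u_k-y_k,x-y_k\rangle .$$
In the limit, $\langle F\bar x,x-\bar x\rangle\ge0$. Finally, $z_k=u_k$ at rejected indices, so $\Delta_k\to0$ and (C3) give $S\bar x=\bar x$. $\square$

**Proposition 3.6.** *Let Assumption 3.1 hold, and let the closed unit ball of $X$ be closed in $H$. Then Algorithm 3.3 is well defined, and $\{x_k\}$ converges in $H$ to some $\bar x\in\Gamma\cap X$. Moreover,*

$$\limsup_{k\to\infty}\|x_k-\bar x\|_X\le2\inf_j\|\bar x-p_j\|_X \tag{3.3}$$

*and*

$$\sum_{k=1}^\infty\Delta_k\le\|q\|^2+\varepsilon(1+\|q\|_X),\quad\forall\,q\in\Gamma\cap X. \tag{3.4}$$

*Proof.* Fix $q\in\Gamma\cap X$. By Lemma 3.4 and induction, $q\in C_k$ for all $k$. Since $\Phi-\|\cdot\|^2$ is convex, nonnegative and lower semicontinuous, the minimizer $x_k$ exists, is unique, and satisfies

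$$\Phi(x)\ge\Phi(x_k)+\|x-x_k\|^2,\quad\forall\,x\in C_k. \tag{3.5}$$

The sets $C_k$ decrease, so $\Phi(x_k)$ is nondecreasing and bounded by $\Phi(q)$. Taking $x=x_n$ with $n\ge k$ in (3.5) shows that $\{x_k\}$ is Cauchy in $H$. Its limit $\bar x$ lies in every $C_k$. Minimality and lower semicontinuity give

$$\Phi(x_k)\le\Phi(\bar x)\le\Phi(q)<\infty,\quad\forall\,k. \tag{3.6}$$

In particular, $\bar x\in X$. Since $x_{k+1}\in C_{k+1}$,
$$\Delta_k\le2\langle x_k-s_k,x_k-x_{k+1}\rangle-\|x_k-s_k\|^2\le\|x_k-x_{k+1}\|^2\le\Phi(x_{k+1})-\Phi(x_k).$$
Summation proves (3.4), and Lemma 3.5 gives $\bar x\in\Gamma$.

Fix $j$ and write $\Phi=\Phi_j+\Psi_j$, where $\Phi_j$ is the term of (3.1) containing $p_j$. By (3.6) and the lower semicontinuity of $\Psi_j$,
$$\limsup_k\Phi_j(x_k)\le\Phi(\bar x)-\liminf_k\Psi_j(x_k)\le\Phi_j(\bar x).$$
Thus $\limsup_k\|x_k-p_j\|_X\le\|\bar x-p_j\|_X$, and the triangle inequality gives (3.3). $\square$

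We turn to necessity. First we represent convex sets by mappings for which each evaluation depends on only finitely many half-spaces. Representations of convex sets as fixed point sets, built from enumerated half-spaces, also appear in [18].

Let $\Pi_i=\{x:\langle a_i,x\rangle\le\beta_i\}$, $i\in\mathbb N$, enumerate the half-spaces with $\beta_i$ rational and $a_i$ in a fixed countable dense subset of the unit sphere. For a nonempty, bounded, closed and convex set $M$, put
$$I(M)=\{i:M\subset\Pi_i\},\qquad g_M(x)=\sup_{i\in I(M)}2^{-i}\operatorname{dist}(x,\Pi_i)^2,\qquad S_M=\operatorname{prox}_{g_M}.$$
Strict separation and the boundedness of $M$ give $M=\bigcap_{i\in I(M)}\Pi_i$. The function $g_M$ is convex and satisfies $0\le g_M\le\operatorname{dist}(\cdot,M)^2$, so it is continuous. Its zero set is $M$. Hence $S_M$ is firmly nonexpansive and $Fix(S_M)=M$.

For finite $J\subset\mathbb N$, define $g_J$ and $S_J$ in the same way, with $J$ in place of $I(M)$ and $g_\emptyset=0$. Write $I_n(M)=I(M)\cap\{1,\dots,n\}$.

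Fix a deterministic method and run it with $K=H$, $F=0$ and $\eta=-1$. Let $x_k^M$ and $x_k^J$ denote its outputs for $S=S_M$ and $S=S_J$, respectively.

**Lemma 3.7.** *For every $M$ as above and every $x\in H$,*

$$S_Mx=S_{I_n(M)}x\quad\text{and}\quad g_M(S_Mx)=g_{I_n(M)}(S_Mx)\quad\text{for all large }n. \tag{3.7}$$

*Consequently, for each $k$ we have $x_k^M=x_k^{I_n(M)}$ for all large $n$. All outputs $x_k^M$ therefore belong to the countable set*
$$D=\{x_k^J:k\in\mathbb N,\ J\subset\mathbb N\text{ finite}\},$$
*which does not depend on $M$.*

*Proof.* Put $p=S_Mx$. Suppose first that $p\in M$. Comparing $p$ with $p+t(x-p)$ in the definition of the proximal mapping gives
$$\tfrac12\|x-p\|^2\le\big(t^2+\tfrac12(1-t)^2\big)\|x-p\|^2 .$$
For $t=1/3$ this forces $x=p$. Then $g_J(x)=0$ and $S_Jx=x$ for every finite $J\subset I(M)$, which proves (3.7).

Suppose now that $p\notin M$. One of the terms defining $g_M$ is bounded below by a positive constant on a ball about $p$ of radius at most $1$. On that ball, the terms with $i>n$ are at most $2^{-n}(\operatorname{dist}(p,M)+1)^2$. So $g_M=g_{I_n(M)}$ on the ball for all large $n$. Hence $p$ is a local, and therefore global, minimizer of $g_{I_n(M)}+\frac12\|\cdot-x\|^2$. This again proves (3.7).

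Finally, choose $n$ so large that (3.7) holds at the first $k$ points queried in the run on $S_M$. By induction on the stage, the run on $S_{I_n(M)}$ has the same first $k$ queries, answers and outputs. $\square$

Next we encode trees in convex sets. It is known in computable analysis that a branch of a tree cannot in general be found by a single limiting process (see [8]). The difficulty here is that passing to a closed convex hull must not create points of $X$ when the tree has no branch.

**Lemma 3.8.** *Let $X$ be embedded in $H$. Suppose that $\|b_n\|_X\le1$ and $b_n\to b_\infty$ in $H$, where $b_\infty\notin X$. Then there are nonempty compact convex sets $M_\tau\subset X+[0,1]b_\infty$, indexed by $\tau\in\mathrm{Tr}$, such that:*

(a) *$M_\tau\cap X\ne\emptyset$ if and only if $\tau$ has a branch;*

(b) *for every $i$, the set $\{\tau:i\in I(M_\tau)\}$ is Borel.*

*Proof.* Let $\mathbb N\cup\{\infty\}$ be the one-point compactification of $\mathbb N$, and put $\Omega=(\mathbb N\cup\{\infty\})^{\mathbb N}$. The map
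$$Z:\Omega\to H,\qquad Z(\alpha)=\sum_{l=1}^\infty2^{-l}b_{\alpha_l},$$
is continuous, because the series converges uniformly.

Let $L_\tau$ consist of those $\alpha\in\Omega$ for which every initial segment not containing $\infty$ belongs to $\tau$. It contains $(\infty,\infty,\dots)$, and $L_\tau\cap\mathbb N^{\mathbb N}$ is the set of branches of $\tau$. The set
$$\mathcal L=\{(\tau,\alpha):\alpha\in L_\tau\}\subset\mathrm{Tr}\times\Omega$$
is compact. Indeed, its complement is the union, over finite sequences $\sigma$ of positive integers, of the open sets $\{(\tau,\alpha):\sigma\notin\tau,\ \alpha\text{ extends }\sigma\}$.

Define $M_\tau$ as the closed convex hull in $H$ of the compact set $Z(L_\tau)$. It is compact by Mazur's theorem.

(a) If $\alpha$ is a branch, the series for $Z(\alpha)$ converges absolutely in $X$. Thus $Z(\alpha)\in M_\tau\cap X$.

For the converse, the barycenters $\int Z\,d\nu$ of Borel probability measures $\nu$ on $L_\tau$ form a weakly compact convex set containing $Z(L_\tau)$. So every $x\in M_\tau$ is such a barycenter, and
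$$x=\sum_{l\in\mathbb N}\sum_{n\in\mathbb N}2^{-l}\nu\{\alpha_l=n\}\,b_n+c\,b_\infty,\qquad c=\sum_{l\in\mathbb N}2^{-l}\nu\{\alpha_l=\infty\}\in[0,1].$$
The double series converges absolutely in $X$. Hence $M_\tau\subset X+[0,1]b_\infty$, and $x\in X$ forces $c=0$. In that case $\nu$-almost every $\alpha$ lies in $L_\tau\cap\mathbb N^{\mathbb N}$, so $\tau$ has a branch.

(b) The function $\tau\mapsto\max_{\alpha\in L_\tau}\langle a_i,Z(\alpha)\rangle$ is upper semicontinuous, since its upper level sets are projections of compact subsets of $\mathcal L$. We have $i\in I(M_\tau)$ exactly when this function is at most $\beta_i$. $\square$

**Proposition 3.9.** *Let $X$ be embedded in $H$, and fix a deterministic method.*

(a) *If $X$ is not separable, there is $q\in X$ such that the outputs for $S_{\{q\}}$ do not converge to $q$ in $X$.*

(b) *Let $X$ be separable, and let $b_n$ and $b_\infty$ be as in Lemma 3.8. Then there is a tree $\tau$ with $M_\tau\cap X\ne\emptyset$ such that the outputs for $S_{M_\tau}$ do not converge, even weakly in $H$, to a point of $M_\tau\cap X$.*

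*Proof.* (a) Choose $q\in X$ outside the $X$-closure of the countable set $D\cap X$ from Lemma 3.7.

(b) Write $x_k(\tau)=x_k^{M_\tau}$. By Lemma 3.8(b), the map $\tau\mapsto I_n(M_\tau)$ is Borel and takes finitely many values. The same is then true of $\tau\mapsto x_k^{I_n(M_\tau)}$. By Lemma 3.7, $x_k(\cdot)$ is the pointwise limit of these maps. It is therefore Borel, although no measurability was assumed of the method.

The sequence $\{x_k(\tau)\}$ converges weakly exactly when it is bounded and each of its coordinates in a fixed orthonormal basis converges. These conditions define a Borel set $W_0\subset\mathrm{Tr}$. On $W_0$, the weak limit $\bar x(\tau)$ has Borel coordinates and is thus a Borel map into $H$. By Lemmas 2.4(b) and 3.8(b), the set
$$W=\{\tau\in W_0:\ \bar x(\tau)\in X,\ \ \langle a_i,\bar x(\tau)\rangle\le\beta_i\ \text{ for all }i\in I(M_\tau)\}$$
is Borel.

The set $W$ consists of the trees for which the outputs converge weakly to a point of $M_\tau\cap X$. By Lemma 3.8(a), every tree in $W$ has a branch. By Lemma 2.4(a), some tree with a branch lies outside $W$. That tree has the required properties. $\square$

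**Theorem 3.10.** *Let $X$ be a Banach space embedded in a separable real Hilbert space $H$. The following are equivalent.*

(a) *$X$ is separable and relatively complete.*

(b) *Some deterministic method converges in $X$ to a point of $\Gamma$ on every problem satisfying Assumption 3.1.*

(c) *Some deterministic method converges in $X$ to a fixed point of every firmly nonexpansive $S:H\to H$ with $Fix(S)\cap X\ne\emptyset$.*

*Under (a), one may take Algorithm 3.3 in (b), with the norm of Lemma 2.2 and with $\{p_j\}$ dense in $X$. If $F$ is also Lipschitz, this algorithm satisfies $\min_{k\le n}r(z_k)=O(n^{-1/2})$.*

*Proof.* Under (a), the stated choices make the right side of (3.3) zero, which proves (b). Statement (c) is the special case $K=H$, $F=0$, $\eta=-1$ of (b). If (a) fails, one of the two parts of Proposition 3.9 applies and refutes (c).

If $F$ is $L$-Lipschitz, an index can be rejected only when $\lambda_kL>\mu$. So there are finitely many rejections and $\inf_k\lambda_k>0$. The residual bound follows from (3.4) and Lemma 3.4(b). $\square$

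**Remark 3.11.** (i) The convergence proof in Proposition 3.6 uses pseudomonotonicity only to obtain one $q\in\Gamma\cap X$ with $\langle Fy,y-q\rangle\ge0$ for all $y\in K$. The existence of such a point is enough, as in the finite-dimensional method of Ye and He [24].

(ii) Randomization does not overcome Proposition 3.9(b). Suppose that the choices of a method are jointly Borel functions of the answers and of a seed in a standard Borel probability space. By (3.7), $(\tau,x)\mapsto S_{M_\tau}x$ is Borel, so the outputs are jointly Borel in $\tau$ and the seed. The preceding argument and Fubini's theorem show that the probability of success is a Borel function of $\tau$. It vanishes on trees without a branch. By Lemma 2.4(a), it also vanishes on some tree with a branch.

Algorithm 3.3 solves a convex program with a growing number of constraints. For an important class of spaces, this can be avoided. Fix an orthonormal basis $\{e_j\}$ of $H$ and write $x(j)=\langle x,e_j\rangle$. Absolute values, maxima and inequalities between vectors are understood coordinatewise. For weights $m_j$ with $\inf_jm_j>0$, put
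$$H_m=\Big\{x\in H:\ \|x\|_m^2:=\sum_jm_jx(j)^2<\infty\Big\}.$$
Bounded weights give $H_m=H$ with an equivalent norm.

**Algorithm 3.12.** *Inertial subgradient extragradient method with record damping*

**Initialization:** *Choose $\theta\ge0$ and $\gamma>0$ with $\gamma(1+\theta+\theta^2)<1$. Put $x_0=x_1=w_1=0$.*

**Iterative steps:** *For $k\ge1$:*

Step 1: *Apply Procedure 3.2 with $u_k=x_k+\theta(x_k-x_{k-1})$.*

Step 2: *Put $t_k=(1-\gamma)x_k+\gamma s_k$.*

Step 3: *For every $j$, put*

$$\begin{aligned}
w_{k+1}(j)&=w_k(j)+\frac{\max\{|t_k(j)|-w_k(j),\,0\}}{1+m_j},\\
x_{k+1}(j)&=\operatorname{sign}(t_k(j))\,\min\{|t_k(j)|,\,w_{k+1}(j)\}.
\end{aligned} \tag{3.8}$$

By induction, $w_k=\max_{i\le k}|x_i|$. Thus Step 3 changes a coordinate only when it exceeds its previous record, and then removes a fixed fraction of the excess. Since $m_j/(1+m_j)^2\le1/4$, every $w_k$ and $x_k$ belongs to $H_m$.

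The next estimate is in the spirit of the pathwise proofs of Doob's maximal inequality [1]. Lattice structure has been used in a different way to prove norm convergence of projection methods (see [6]).

**Lemma 3.13.** *If $v\in H_m$ and $|q|\le v$, then*
$$\|x_{k+1}-q\|^2+\|w_{k+1}-v\|_m^2\le\|t_k-q\|^2+\|w_k-v\|_m^2-\|t_k-x_{k+1}\|^2 .$$

*Proof.* Fix a coordinate $j$. Write $t,w,x^+,w^+,q,v$ for the $j$-th coordinates of $t_k,w_k,x_{k+1},w_{k+1},q,v$, and put $m=m_j$. If $|t|\le w$, then $x^+=t$ and $w^+=w$, and the coordinate contributes equally to both sides.

Otherwise, put $h=w^+-w>0$ and $\sigma=\operatorname{sign}t$. Then $x^+=\sigma w^+$ and $t-x^+=\sigma mh$. Hence
$$(t-x^+)(q-x^+)+m(w-w^+)(v-w^+)=mh(\sigma q-v)\le0 .$$
Expanding the squares gives
$$(t-q)^2+m(w-v)^2\ge(x^+-q)^2+m(w^+-v)^2+(t-x^+)^2 .$$
Sum over $j$. $\square$

**Theorem 3.14.** *Let Assumption 3.1 hold with $X=H_m$, and let $\{x_k\}$ be generated by Algorithm 3.12.*

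(a) *There is $\bar x\in\Gamma\cap H_m$ with $\|x_k-\bar x\|_m\to0$.*

(b) *For every $q\in\Gamma\cap H_m$, we have $\gamma\sum_k\Delta_k\le\|q\|^2+\|q\|_m^2$. If $F$ is Lipschitz, then $\min_{k\le n}r(z_k)=O(n^{-1/2})$.*

(c) *Suppose that the weights are bounded. Suppose also that, on an $H$-neighbourhood of $\bar x$, $F$ is Lipschitz and $\operatorname{dist}(x,\Gamma)\le\kappa\,r(x)$ for some $\kappa$. Then $\|x_k-\bar x\|=O(\zeta^k)$ for some $\zeta\in(0,1)$.*

*Proof.* Put $\ell_k=\|x_k-x_{k-1}\|$ and
$$c_0=1-\gamma(1+\theta)>0,\qquad\delta=1-\gamma(1+\theta+\theta^2)>0.$$
For $q\in\Gamma$ and $v\in H_m$ with $|q|\le v$, define
$$E_k(q,v)=c_0\|x_k-q\|^2+\gamma\|u_k-q\|^2+\|w_k-v\|_m^2 .$$
This is an inertial energy of the type used in [2], with an additional term for the records. Write $\varphi_k=\|x_k-q\|^2$. From
$$\|u_k-q\|^2=(1+\theta)\varphi_k-\theta\varphi_{k-1}+\theta(1+\theta)\ell_k^2$$
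we obtain

$$E_k(q,v)=\varphi_k-\gamma\theta\varphi_{k-1}+\gamma\theta(1+\theta)\ell_k^2+\|w_k-v\|_m^2. \tag{3.9}$$

By Lemma 3.4(a),

$$\begin{aligned}
\|t_k-q\|^2&=(1-\gamma)\varphi_k+\gamma\|s_k-q\|^2-\tfrac{1-\gamma}{\gamma}\|t_k-x_k\|^2\\
&\le(1-\gamma)\varphi_k+\gamma\|u_k-q\|^2-\gamma\Delta_k-\tfrac{1-\gamma}{\gamma}\|t_k-x_k\|^2 .
\end{aligned}$$

The Cauchy–Schwarz inequality gives
$$\tfrac{1-\gamma}{\gamma}\|t_k-x_k\|^2+\|t_k-x_{k+1}\|^2\ge(1-\gamma)\ell_{k+1}^2 .$$
Combining these estimates with Lemma 3.13, we find
$$\varphi_{k+1}+\|w_{k+1}-v\|_m^2\le E_k(q,v)+\gamma\theta\varphi_k-\gamma\Delta_k-(1-\gamma)\ell_{k+1}^2 .$$
By (3.9) at index $k+1$, this reads

$$E_{k+1}(q,v)\le E_k(q,v)-\gamma\Delta_k-\delta\ell_{k+1}^2. \tag{3.10}$$

Take $q\in\Gamma\cap H_m$ and $v=|q|$. Then $E_1(q,v)\le\|q\|^2+\|q\|_m^2$, and summation gives the first assertion of (b). The second follows as in Theorem 3.10. We also obtain $\Delta_k\to0$, $\ell_k\to0$ and $\sup_k\|w_k\|_m<\infty$.

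(a) The sequence $\{w_k\}$ is coordinatewise nondecreasing and bounded in $H_m$. By monotone and dominated convergence, it converges in $H_m$ to some $w_\infty$. All iterates lie in
$$B=\{x:|x|\le w_\infty\}.$$
This set is compact in $H_m$, and hence in $H$, because it is closed and bounded and has uniformly small tails.

Since $u_k-x_k\to0$ in $H$, Lemma 3.5 gives $\bar x\in\Gamma\cap B$ and a subsequence along which $x_k$ and $u_k$ tend to $\bar x$ in $H$. Along that subsequence, $E_k(\bar x,w_\infty)\to0$. By (3.10), the whole sequence $E_k(\bar x,w_\infty)$ tends to zero. Thus $x_k\to\bar x$ in $H$. Since $|x_k-\bar x|\le2w_\infty$, dominated convergence gives $\|x_k-\bar x\|_m\to0$.

(c) If infinitely many indices were rejected, we would have $\lambda_k\to0$ and $u_k,y_k\to\bar x$. The local Lipschitz condition would then force all large $k$ to be accepted, a contradiction. Hence $\lambda_k$ is eventually constant and $z_k\to\bar x$. Lemma 3.4(b) and the error bound give
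$$\operatorname{dist}(u_k,\Gamma)^2\le c_1\Delta_k$$
for large $k$. Here and below, $c_1,c_2,c_3$ do not depend on $k$.

Let $\mathcal E_k$ be the infimum of $E_k(q,v)$ over $q\in\Gamma$ and $v\in H$ with $v\ge|q|$. For $q\in\Gamma$, choose $v=\max\{w_k,|q|\}$. Since $|x_k|\le w_k$,
$$\|w_k-v\|_m^2\le\big(\sup_jm_j\big)\|x_k-q\|^2 .$$
Also $\|x_k-q\|\le\|u_k-q\|+\theta\ell_k$. It follows that $\mathcal E_k\le c_2(\Delta_k+\ell_k^2)$ for large $k$.

Inequality (3.10) passes to the infimum, so $\mathcal E_{k-1}-\mathcal E_{k+1}\ge\gamma\Delta_k+\delta\ell_k^2$. For large $k$, therefore,
$$\mathcal E_{k+1}\le\mathcal E_k\le c_3(\mathcal E_{k-1}-\mathcal E_{k+1}),$$
and $\mathcal E_k$ decays geometrically. Finally, $c_0\|x_n-q\|^2\le E_k(q,v)$ for all $n\ge k$. Letting $n\to\infty$, using the triangle inequality and taking the infimum gives $\|x_k-\bar x\|\le2\sqrt{\mathcal E_k/c_0}$. $\square$

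## 4. Application

We apply the results to the two problems considered in [19, Section 4]. Throughout, $X$ is a Banach space embedded in the separable space $H$, and Algorithm 3.3 is set up as in Theorem 3.10.

### 4.1. Constrained optimization problem

Let $h:H\to\mathbb R$ be convex and continuously differentiable. Its set of minimizers over $K$ is $VIP(K,\nabla h)$.

**Theorem 4.1.**

(a) *Let $X$ be separable and relatively complete, and let $h$ have a minimizer over $K$ that belongs to $X$. Then Algorithm 3.3, with $F=\nabla h$ and $S=I$, converges in $X$ to a minimizer. If $X=H_m$, so does Algorithm 3.12.*

(b) *Suppose that $X$ is not separable, or is not relatively complete. For every deterministic method using values and gradients, there is a convex $h$ with $1$-Lipschitz gradient and an unconstrained minimizer in $X$ on which the method does not converge in $X$ to a minimizer.*

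*Proof.* Part (a) follows from Theorems 3.10 and 3.14, since $\nabla h$ is continuous and monotone.

For (b), let $h_M$ and $h_J$ be the Moreau envelopes of $g_M$ and $g_J$. The set of minimizers of $h_M$ is $M$. By (3.7), the value and gradient of $h_M$ at any given point agree with those of $h_{I_n(M)}$ for large $n$. The conclusions of Lemma 3.7 about outputs therefore hold for this oracle. The proof of Proposition 3.9 uses no other property of the oracle. $\square$

### 4.2. Split feasibility problem

Let $A:H\to H_2$ be a bounded linear operator into a real Hilbert space, and let $Q\subset H_2$ be nonempty, closed and convex. We seek a point of $K\cap A^{-1}(Q)$.

**Theorem 4.2.** *Let $X$ be separable and relatively complete, and suppose that $K\cap A^{-1}(Q)\cap X\ne\emptyset$. Then Algorithm 3.3, with $F=A^*(I-P_Q)A$ and $S=I$, converges in $X$ to a point of $K\cap A^{-1}(Q)$. If $X=H_m$, so does Algorithm 3.12.*

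*Proof.* Apply Theorem 4.1(a) to $h(x)=\frac12\operatorname{dist}(Ax,Q)^2$. Its gradient is $F$, and its minimum over $K$ is zero. $\square$

## 5. Examples

The first two examples describe Theorem 3.10 in function spaces. The last two concern the closedness assumption in (C3).

**Example 5.1.** Let $H=L^2(0,1)$.

| Space $X$ | Does a method as in Theorem 3.10(b) exist? | Reason |
|---|---|---|
| $L^p$, $2\le p<\infty$ | Yes | Separable and reflexive |
| $W^{n,p}$, $n\ge1$, $1<p<\infty$ | Yes | Separable and reflexive |
| Wiener algebra | Yes | Separable and relatively complete |
| $C^n[0,1]$, $n\ge0$, and $W^{1,1}$ | No | Not relatively complete |
| $L^\infty$, $BV$, and $C^{0,\alpha}$, $0<\alpha\le1$ | No | Not separable |

A reflexive space is relatively complete because its unit ball is weakly compact in $H$. For the Wiener algebra of absolutely convergent Fourier series, apply Fatou's lemma to the coefficients. Increasing continuous ramps tending to a step function are bounded in $C[0,1]$ and in $W^{1,1}$, and their limit belongs to neither space. Integrating the ramps $n$ times handles $C^n[0,1]$.

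For the cosine basis and $m_j=1+j^2$, we have $H_m=W^{1,2}(0,1)$. Thus, under (C1)–(C3), the explicit Algorithm 3.12 converges in $W^{1,2}$, and in particular uniformly, whenever a solution in $W^{1,2}$ exists.

**Example 5.2.** *For every deterministic method on $L^2(0,1)$, there is a firmly nonexpansive mapping with a continuous fixed point on which the method does not converge in the $L^\infty$ norm to any fixed point.*

To see this, take $D$ from Lemma 3.7, and let $Y$ be the closed linear span in $L^\infty$ of $C[0,1]\cup(D\cap L^\infty)$. Since $Y$ is separable, there is $b_\infty\notin Y$ with $\|b_\infty\|_\infty\le1$. This function is an $L^2$-limit of continuous functions bounded by $1$.

Apply Proposition 3.9(b) with $X=C[0,1]$, and let $\tau$ be the resulting tree. Suppose that the outputs converge in $L^\infty$ to $\bar x\in M_\tau$. Then $\bar x\in Y$. Since $M_\tau\subset C[0,1]+[0,1]b_\infty$, the function $\bar x$ is continuous. This contradicts the choice of $\tau$.

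The obstruction comes from having to choose among solutions. If the solution is unique and continuous, Proposition 3.6 with $X=L^\infty$ and $\{p_j\}$ dense in $C[0,1]$ gives $\|x_k-\bar x\|_\infty\to0$.

**Example 5.3.** *If fixed-point closedness is omitted, no deterministic method always converges to a solution, even for $X=H=K=\mathbb R^2$ and $F=0$.*

Let $q=(a,b)$. Put $Sx=q$ when $x(1)=a$. Otherwise put
$$Sx=x-\epsilon(x)\operatorname{sign}(x(1)-a)\,e_1,\qquad 0<\epsilon(x)\le|x(1)-a|.$$
Every such mapping is $(-1)$-demimetric, with $Fix(S)=\{q\}$.

Given a method, choose nested nondegenerate compact intervals $J_k$ with $\xi_k(1)\notin J_k$. Answer a new query $\xi_k$ by moving its first coordinate to the nearest point of $J_k$, and answer a repeated query as before. For $a\in\bigcap_kJ_k$, these answers are consistent with both $b=0$ and $b=1$. The outputs cannot converge to both solutions.

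**Example 5.4.** *The viscosity scheme (1.3) can fail for a Lipschitz $(-1)$-demimetric mapping.* Thus [19, Theorem 3.8] needs an additional hypothesis such as demiclosedness, while Theorems 3.10 and 3.14 apply to this mapping.

Let $H=\mathbb R\oplus L^2(\mathbb R)$ and $e_0=(1,0)$. Let $\xi(t)\in L^2(\mathbb R)$ be the translates of a normalized Gaussian with $\langle\xi(s),\xi(t)\rangle=\exp(-(s-t)^2/2)$. For $t\ge\log40$, put
$$p(t)=\tfrac12e_0+\tfrac14\xi(t),$$
$$a(t)=4e^{-t}\big(e_0-p(t)\big)-4(1+e^{-t})\big(p(\log(e^t+1))-p(t)\big).$$
The norm of $p(t)$ is constant, $p$ is $\frac14$-Lipschitz, and $\langle e_0-p(t),p(t)\rangle=\frac3{16}$. Therefore
$$\|a(t)\|^2\le16e^{-2t}\le\tfrac34e^{-t}\le\langle a(t),p(t)\rangle .$$

The set $E=\{p(\log n):n\ge40\}$ is bounded and has no norm cluster point, so it is closed. The function $a$ is bounded and Lipschitz, and $\|p(s)-p(t)\|\ge c\min\{1,|s-t|\}$ for some $c>0$. Hence $p(\log n)\mapsto a(\log n)$ is Lipschitz on $E$. By Kirszbraun's theorem, it has a Lipschitz extension $G_0:H\to H$.

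Let $G_1x$ be the projection of $G_0x$ onto the ball $\{y:\|y\|^2\le\langle y,x\rangle\}$. Projection onto a ball is jointly Lipschitz in the point, centre and radius, so $G_1$ is Lipschitz. Also $G_1=G_0$ on $E$. Put
$$\chi(x)=\min\{1,\operatorname{dist}(x,E)\},\qquad Gx=(1-\chi(x))G_1x+\chi(x)x,\qquad S=I-G.$$
The mapping $G$ is Lipschitz on bounded sets and equals $I$ outside a bounded set, so it is Lipschitz. It satisfies $\langle Gx,x\rangle\ge\|Gx\|^2$ everywhere and $\langle Gx,x\rangle>0$ for $x\ne0$. Thus $S$ is $(-1)$-demimetric and $Fix(S)=\{0\}$.

Run the algorithm of [19] with $K=H$, $F=0$, no inertia, $f\equiv e_0$, and
$$\alpha_k=\frac1{k+40},\qquad\beta_k=\gamma_k=\frac{1-\alpha_k}2,\qquad\eta_k=\frac12 .$$
It becomes $x_{k+1}=\alpha_ke_0+(1-\alpha_k)(x_k-\frac14Gx_k)$. Starting from $x_1=p(\log40)$, the definition of $a$ gives $x_k=p(\log(k+39))$ for all $k$. This sequence converges weakly to $e_0/2$, which is not a fixed point.

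## 6. Conclusion

For continuous pseudomonotone operators and fixed-point closed demimetric mappings on a separable Hilbert space, we determined the embedded Banach spaces in which a deterministic method can always converge to a common solution, provided that one lies in the space. They are exactly the separable, relatively complete spaces. The same boundary holds for firmly nonexpansive mappings and for smooth convex minimization. In weighted $\ell^2$ spaces, record damping achieves the convergence by an explicit iteration.

Unlike a viscosity method, record damping does not prescribe which solution is reached. Our residual bounds are in the norm of $H$, and we claim no rate in a strictly stronger norm. We do not know whether an equally simple explicit iteration exists for nonreflexive spaces such as the Wiener algebra.
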